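\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assm}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Near-Minimax Low-Rank Contextual Reinforcement Learning\\ from Human Feedback at Every Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank contextual reinforcement learning from human feedback (RLHF) describes heterogeneous preferences by a $d_x\times d_\phi$ reward matrix of rank $r$. Lee, Sun and Liu obtained a sub-optimality gap of order $C^*\sqrt{r(d_x+d_\phi)/N}$ from $N$ comparisons, where $C^*$ measures coverage along the tangent space of the matrix. Their guarantee needs a warm start, and it has a remainder that diverges as the smallest singular value vanishes. We give a policy, computed by convex programming, that needs neither a warm start nor a singular value condition. It has a smaller leading term, and it reaches their rate at roughly the square root of their sample size. When the signal is too weak for the subspaces to be estimated, it uses its own candidate policies to decide which parts of the matrix to measure. We also prove lower bounds. For $C^*\ge1$ and a strong signal, they match our bound up to constants. For bounded $C^*$, they match up to logarithms at every rank when no signal condition is imposed, and at every signal strength when the rank is bounded.
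\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Low-rankness, Minimax Rates, Offline Reinforcement Learning, Personalization, Weak Signals}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and then optimizes a policy against that model. Because people disagree about which answer is better, the reward should depend on who is asking. In the LoCo-RLHF framework of \citet{lee2024}, a person with context $x\in\bbR^{d_x}$ assigns the reward $x^\top\Theta^*\phi(s,a)$ to the answer $a$ for the query $s$. The matrix $\Theta^*\in\bbR^{d_x\times d_\phi}$ has rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r$, so it has about $k=r(d_x+d_\phi)$ free parameters.

Their main theorem bounds the sub-optimality gap of a pessimistic policy by a concentratability coefficient times $\sqrt{k/N}$. The coefficient asks the data to cover the optimal policy only along the tangent space of the rank-$r$ matrices. Written in full for features of norm at most one, the bound in their proof has order
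\begin{equation}\label{eq:old}
\frac{\hat C}{\gamma}\sqrt{\frac{k+\log(1/\delta)}{N}}+\Big(1+\frac{\hat C\sqrt k}{\gamma}\Big)S_\perp,
\qquad S_\perp\asymp\frac{\sigma_1^2\,r\log((d_x+d_\phi)/\delta)}{\sigma_r^3\lambda^2N}.
\end{equation}
Here $\hat C$ is the coefficient at an estimated tangent space, $\gamma$ is a lower bound on the slope of the logistic link, and $\lambda$ is a lower bound on the Fisher information. Bounded features force $\lambda\le1/(d_xd_\phi)$, so every power of $1/\lambda$ is a large dimension factor.

This leaves three questions. The first concerns \textbf{signal strength}. The method starts near $\Theta^*$ and estimates its singular subspaces, which cannot be done if one latent preference is faint. Does tangent coverage still help in that case? The second concerns the \textbf{remainder}, which in \eqref{eq:old} dominates until $N$ is of order $\lambda^{-4}$. How small can it be made? The third concerns the \textbf{leading term}. A policy chooses answers, but it does not choose its users. Must $d_x$ cost as much as $d_\phi$?

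We address these questions with an algorithm called Split Pessimism with Probing (SPP). It has three components.
\begin{enumerate}
\item \textbf{Estimating one subspace.} We estimate only the answer-side singular subspace, and test whether the estimate is reliable.
\item \textbf{Splitting the value of a policy.} We write the mean feature of a policy as a well-covered part plus a part whose value is nearly zero. The second part is measured in a norm weighted by the context distribution.
\item \textbf{Probing.} If the test fails, we compute a sequence of candidate policies. Either a candidate is good, or its features expose a direction of $\Theta^*$ that has not yet been measured well.
\end{enumerate}

Let $C^*$ be the coefficient at the true tangent space. At a fixed confidence level, Theorem~\ref{thm:upper} bounds the sub-optimality gap of SPP by a multiple of
\[
C^*\sqrt{\frac{rd_\phi}{N}}+\min\Big\{C^*\sqrt{\frac{rd_x}{N}},\sqrt{\frac r{\lambda N}}\Big\}+(1+C^*)\sqrt{\frac r{\lambda N}}\,\min\{1,\vartheta\}.
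\]
Here $\vartheta$ is the estimation error of the answer-side subspace, and a polylogarithmic factor enters when $\vartheta$ is not small. Theorem~\ref{thm:lower} gives the corresponding lower bounds. Table~\ref{tab} shows the comparison in a balanced case.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
& Sub-optimality gap & $N$ needed for $\sqrt{d/N}$\\ \hline
\citet{lee2024} & $\sqrt{d/N}+d^{9/2}/(\sigma_rN)$ & $d^8/\sigma_r^2$\\
Theorem~\ref{thm:upper} (upper bound) & $\sqrt{d/N}+\min\{d^{5/2}/(\sigma_rN),\ d/\sqrt N\}$ & $d^4/\sigma_r^2$\\
Theorem~\ref{thm:lower} (lower bound) & $\sqrt{d/N}+\min\{d^{5/2}/(\sigma_rN),\ d/\sqrt N\}$ & $d^4/\sigma_r^2$\\ \hline
\end{tabular}
\caption{Rates for $d_x=d_\phi=d$, $\lambda\asymp d^{-2}$, $\sigma_1\asymp\sigma_r\le1$ and $N\gtrsim d^4$. The rank, $\gamma$ and the coefficient are constants, and logarithms are omitted.}
\label{tab}
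\end{table}

The main difficulty lies in the weak-signal case. The unconstrained estimator evaluates all policies with error $\sqrt{d_\phi/(\lambda N)}$, and we must replace $d_\phi$ by $r$ without an estimate of the relevant $r$ directions. We therefore give up on lower confidence bounds that are valid for all policies. A determinant argument shows that, in some round, our objective is a valid lower bound at its own maximizer, and this is enough. The paper is theoretical and reports no experiments.

\subsection{Related Work}

\begin{itemize}
\item \textbf{Offline RLHF and Pessimism:} \citet{zhu2023} treat linear rewards, which here gives $\sqrt{d_xd_\phi/N}$ times a coefficient over the whole matrix space. \citet{li2022} determine minimax rates for linear contextual bandits under such coefficients. The general theorem of \citet{zhan2023}, applied to bounded rank-$r$ matrices, gives $\sqrt{k/N}$ up to logarithms, times a coefficient over all differences $\Theta-\Theta^*$. It needs a nonconvex optimization but no eigenvalue condition, and it can be smaller than our bound when its coefficient is small. These coefficients are not controlled by $C^*$. Bounding the last one by $\lambda^{-1/2}$ gives $\sqrt{k/(\lambda N)}$, which for bounded $C^*$ is larger than our weak-signal rate by $\sqrt{d_x+d_\phi}$, up to logarithms.

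\item \textbf{Heterogeneous Feedback:} The closest work is \citet{lee2024}, from which we take the model and the notion of tangent coverage. \citet{zhong2024} study finitely many parties with a shared representation, and \citet{kang2026} studies the role of user diversity in personalized alignment.

\item \textbf{Low-rank Estimation and Inference:} The reduction to an estimated tangent space is due to \citet{jun2019}. \citet{jedra2024} lower its truncation error in contextual bandits through row-wise subspace bounds, which is close in spirit to our weighted norm. \citet{xia2021} and \citet{li2026} develop inference for linear functionals of low-rank parameters, the latter from pairwise comparisons. Our $\vartheta$ is the one-sided subspace rate of \citet{cai2018}. Products of independent estimates were used for subspace estimation by \citet{kong2020}.

\item \textbf{Tools:} Lemma~\ref{lem:mle} is a variant of the logistic bounds of \citet{bach2010} and \citet{jun2021}. The determinant argument is the elliptical potential method \citep{abbasi2011}, applied in an unknown latent space as in \citet{du2021}. We reuse data by rounding answers and counting transcripts, an idea from adaptive data analysis \citep{blum2015,dwork2015}. One lower bound indexes actions by a randomly labelled code, in the manner of \citet{feldman2016}.
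\end{itemize}

To our knowledge, these are the first guarantees under tangent coverage that hold without a signal condition, and the first lower bounds on the remainder.

\subsection{Notations}

The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$. For vectors, $\|\cdot\|$ is the Euclidean norm. For a positive semidefinite operator $H$ on matrices, $\|\Delta\|_H^2=\ip{\Delta}{H\Delta}$. For a $d_x\times d_x$ matrix $\Omega\succeq0$, $\|\Delta\|_\Omega=\|\Omega^{1/2}\Delta\|_F$. The operator $Z\otimes Z$ maps $\Delta$ to $\ip Z\Delta Z$. For $M\succeq0$ we put $[M]=M/\tr M$, with $[0]=0$. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only absolute constants. Given $\delta\in(0,1)$, we write
\[
D=d_xd_\phi,\quad k=r(d_x+d_\phi),\quad \tau=(\lambda N)^{-1/2},\quad L=\log(e/\delta),\quad \ell=\log(eD/\delta).
\]

\section{Problem Formulation}

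\subsection{Contextual Preference Model}

The data are $N$ independent and identically distributed tuples $(x_t,s_t,a_{t0},a_{t1},y_t)$. With $\mu(u)=1/(1+e^{-u})$, the labels $y_t\in\{0,1\}$ follow the Bradley-Terry-Luce model
\[
\bbP(y_t=1\mid x_t,s_t,a_{t0},a_{t1})=\mu(\ip{Z_t}{\Theta^*}),\qquad Z_t=x_t\big(\phi(s_t,a_{t1})-\phi(s_t,a_{t0})\big)^\top .
\]
The rank of $\Theta^*$ is at most $r\le\min\{d_x,d_\phi\}$. We write $\Theta^*=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_r)V^\top$, where $U$ and $V$ have $r$ orthonormal columns and $\sigma_r=0$ is allowed. The Fisher information is $H=\bbE[\mu'(\ip{Z_t}{\Theta^*})\,Z_t\otimes Z_t]$.

\subsection{Value of Policy}

Policies are evaluated under a known distribution $\rho$ of $(x,s)$. A policy sees $(x,s)$ in the \textbf{personalization} problem, and only $s$ in the \textbf{distribution shift} problem. All our results hold for both. Policies may be randomized, and
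\[
J(\pi)=\ip{G_\pi}{\Theta^*},\qquad G_\pi=\bbE_{(x,s)\sim\rho,\,a\sim\pi}[x\,\phi(s,a)^\top].
\]
We take the set of matrices $G_\pi$ to be compact, so that maxima are attained. For an optimal policy $\pi^*$, the sub-optimality gap is $\texttt{SubOpt}(\pi)=J(\pi^*)-J(\pi)$.

The tangent space is $T=\{\Theta^*M+M'\Theta^*\}$, where $M,M'$ range over square matrices. Thus $G\perp T$ means that $G^\top\Theta^*=0$ and $G\Theta^{*\top}=0$. The \textbf{concentratability coefficient} is
\begin{equation}\label{eq:coef}
C(\pi)=\max_{\Delta\in T,\ \|\Delta\|_H\le1}\ip{G_\pi}{\Delta}=\min\{\|G'\|_{H^{-1}}:\ G_\pi-G'\perp T\},
\end{equation}
and $C^*=C(\pi^*)$. The two expressions agree by Hilbert space duality. Remark~\ref{rmk:compare} relates $C^*$ to the coefficient $\hat C$ in \eqref{eq:old}.

\section{Algorithm}

SPP takes $r$, $\delta$ and a lower bound $\lambda$ on the eigenvalues of $H$ as inputs. For a large absolute constant $c_0$, it uses the radii
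\begin{gather*}
a=c_0\tau\sqrt{rL},\qquad a'=c_0\tau\sqrt{d_\phi L},\qquad b=c_0\tau\sqrt{d_\phi+L},\qquad b'=b+c_0\tau\sqrt{d_x},\\
\beta(q)=c_0\sqrt{(q+L)/N},\qquad \alpha=c_0\tau\sqrt r\,\ell^{5/2}.
\end{gather*}
All ties are broken by fixed deterministic rules.

\subsection{Estimation of the Low-rank Subspace}\label{sec:sub}

Let $I=\lceil\log_2D\rceil$. Form four batches of size $\lfloor N/8\rfloor$ and $I+1$ further batches of size $n'=\lfloor N/(2I+2)\rfloor$, all disjoint. Denote their unconstrained maximum likelihood estimates (MLEs) by $Y_0,\dots,Y_3$ and $Y^{(1)},\dots,Y^{(I+1)}$. An MLE that does not exist is set to zero.

Let $\hat H$ be the empirical Fisher information of batch $0$, evaluated at $Y_0$. If it is singular, return any policy. Let $\Omega$ be the mean of two matrices: $\bbE_\rho[xx^\top]$, and the average of $x_tx_t^\top$ over batch $0$.

Let $\hat\sigma^2$ be the $r$-th singular value of $Y_0^\top Y_1$, and let $\hat V$ hold its top $r$ right singular vectors. We call the signal \emph{strong} if $\hat\sigma\ge10\sqrt{bb'}$, and \emph{weak} otherwise. In the strong case put $\hat\vartheta=2(b/\hat\sigma+bb'/\hat\sigma^2)$.

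\subsection{Pessimism under a Strong Signal}

A \emph{split} of $\pi$ is a pair $(G',G'')$ with $G'+G''=G_\pi$ and $\|G'\|_{\hat H^{-1}}\le\sqrt{6/\lambda}$. We estimate the value of $G'$ and bound the absolute value of $G''$ by a penalty.

Put $\hat A=Y_2\hat V$ and define the subspaces
\[
\hat T_1=\{M\hat V^\top:M\in\bbR^{d_x\times r}\},\qquad \hat T=\hat T_1+\{\hat AM: M\in\bbR^{r\times d_\phi}\}.
\]
Let $\Pi_1$ and $\Pi$ be the $\hat H$-orthogonal projections onto them, and let $\hat\Theta=\Pi Y_3$. With $g=\|G'\|_{\hat H^{-1}}$, define
\begin{align*}
p(G)&=|\ip{G}{\hat A\hat V^\top}|+\hat\vartheta\|\hat A^\top G\|_*+2a\|G\hat V\|_{\Omega^{-1}}+a\hat\vartheta\|G\|_{\Omega^{-1}},\\
w(G',G'')&=\min\{\beta(k)g,\ \beta(rd_\phi)g+2a\}+2a\hat\vartheta g+p(G'').
\end{align*}
The pessimistic value is
\begin{equation}\label{eq:Jhat}
\hat J(\pi)=\max\Big\{\max_{\text{splits of }\pi}\big(\ip{G'}{\hat\Theta}-w(G',G'')\big),\ \ \ip{G_\pi}{Y_3}-2a'\Big\}.
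\end{equation}

\subsection{Probing under a Weak Signal}

In the weak case we run $m=r(\lceil2\log_2d_\phi\rceil+10)$ rounds. Round $j$ has a \emph{probe} $K_j\succ0$, a $d_\phi\times d_\phi$ matrix that weights the feature directions. It starts from $K_1=I_{d_\phi}/d_\phi$. Given an estimate $\hat\Theta_j$ suited to $K_j$, we choose a policy $\pi_j$ and a split $(G_j',G_j'')$ of it to maximize
\begin{equation}\label{eq:score}
f_j(G',G'')=\ip{G'}{Y_3}-\beta(D)\|G'\|_{\hat H^{-1}}-\|G''^\top\hat\Theta_jK_j^{1/2}\|_*-\alpha\|G''\|_{\Omega^{-1}}.
\end{equation}
With $X_j=G_j''^\top\hat\Theta_jK_j^{1/2}$, the next probe is
\begin{equation}\label{eq:update}
K_{j+1}=K_j+\big[(X_jX_j^\top)^{1/2}\big]+\big[G_j''^\top\Omega^{-1}G_j''\big].
\end{equation}

A fresh batch in every round would cost an extra factor $\sqrt r$. Algorithm~\ref{alg:probe} avoids this by using one batch for each scale of the probe. It maintains subspaces $\{0\}=\calS_0\subseteq\calS_1\subseteq\dots\subseteq\calS_{I+1}=\bbR^{d_x\times d_\phi}$, where $\calS_1,\dots,\calS_I$ start at $\{0\}$. The Frobenius projection onto $\calS_i$ is $P_i$, and $\tau'=(\lambda n')^{-1/2}$.

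\begin{algorithm}[h]
\caption{Estimation for the probe $K_j$}\label{alg:probe}
\begin{algorithmic}[1]
\State Let $Q_j$ be the operator $\Delta\mapsto\Omega\Delta K_j$.
\For{$i=1,\dots,I$}
\State While some unit $W\perp\calS_i$ has $\|W\|_{Q_j}^2>2m\cdot2^{-i}$, add $W$ to the spans $\calS_i,\dots,\calS_I$.
\EndFor
\State For each $1\le i\le I+1$, extend the stored orthonormal basis of $\calS_i$. For each new basis element $W$, store $\ip W{Y^{(i)}}$ rounded to the nearest multiple of $\tau'$.
\State Let $\theta_i\in\calS_i$ have the stored coordinates. Return $\hat\Theta_j=\sum_{i=1}^{I+1}(P_i-P_{i-1})\theta_i$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Split Pessimism with Probing (SPP)}\label{alg:spp}
\begin{algorithmic}[1]
\State Compute the MLEs, $\hat H$, $\Omega$, $\hat\sigma$ and $\hat V$ as in Section~\ref{sec:sub}.
\State If the signal is strong, return a maximizer $\hat\pi$ of \eqref{eq:Jhat}.
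\For{$j=1,\dots,m$}
\State Obtain $\hat\Theta_j$ from Algorithm~\ref{alg:probe}, $\pi_j$ from \eqref{eq:score}, and $K_{j+1}$ from \eqref{eq:update}.
\EndFor
\State Let $\pi_0$ maximize $\ip{G_\pi}{Y_3}$.
\State Return the $\hat\pi\in\{\pi_0,\dots,\pi_m\}$ that maximizes $\ip{G_\pi}{Y_2}$.
\end{algorithmic}
\end{algorithm}

\section{Theory}

\subsection{Assumptions}

\begin{assm}[Bounded Features]\label{as:bdd}
All contexts and features satisfy $\|x\|\le1$ and $\|\phi(s,a)\|\le1$.
\end{assm}

\begin{assm}[Positive Definite Information]\label{as:pd}
The smallest eigenvalue of $H$ is at least $\lambda>0$.
\end{assm}

After rescaling, both follow from the two assumptions of \citet{lee2024}, with $\lambda$ equal to $\gamma$ times the smallest eigenvalue of $\bbE[Z_t\otimes Z_t]$. They give $\tr H\le1$, so $\lambda\le1/D$. They also give $C(\pi)\le\|G_\pi\|_{H^{-1}}\le\lambda^{-1/2}$.

\subsection{Main Results}

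We begin with the subspace estimate. Define
\[
\vartheta=\frac{\tau\sqrt{d_\phi+L}}{\sigma_r}\Big(1+\frac{\tau\sqrt{d_x}}{\sigma_r}\Big),
\]
with $\vartheta=\infty$ if $\sigma_r=0$. The next two lemmas and Theorem~\ref{thm:upper} assume
\begin{equation}\label{eq:N}
N\ge c\,D\ell^2/\lambda
\end{equation}
for a sufficiently large $c$. When $\sigma_1\lesssim1$, the term $S_\perp$ in \eqref{eq:old} is at least of the order of the trivial bound $2\sigma_1$ until $N\gtrsim\lambda^{-2}\ge D/\lambda$. So, up to logarithms, \eqref{eq:N} holds wherever \eqref{eq:old} is informative.

\begin{lem}[Estimation Bound]\label{lem:sub}
Suppose Assumptions \ref{as:bdd}--\ref{as:pd} and \eqref{eq:N} hold. There is an absolute constant $c_1\in(0,1)$ such that the following holds with probability at least $1-\delta/4$. If the signal is declared weak, then $\vartheta>c_1$. If it is declared strong, then $\hat\vartheta\lesssim\min\{1,\vartheta\}$, and the largest principal angle between $V$ and $\hat V$ has tangent at most $\hat\vartheta$.
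\end{lem}

\begin{lem}[Confidence Bound for Adaptive Probes]\label{lem:probe}
Under the same conditions, with probability at least $1-\delta/4$, every round that is run satisfies $\|(\hat\Theta_j-\Theta^*)K_j^{1/2}\|_\Omega\le\alpha$.
\end{lem}

These lemmas lead to the main result.

\begin{thm}[Upper Bound of Sub-optimality]\label{thm:upper}
Suppose Assumptions \ref{as:bdd}--\ref{as:pd} and \eqref{eq:N} hold. Put
\[
\varepsilon=\begin{cases}\tau\sqrt{rL}\;\vartheta,&\vartheta\le c_1,\\ \tau\sqrt r\;\ell^{5/2},&\vartheta>c_1.\end{cases}
\]
With probability at least $1-\delta$, the SPP policy satisfies $\textup{\texttt{SubOpt}}(\hat\pi)\lesssim\tau\sqrt{d_\phi L}$ and, for every policy $\pi$,
\begin{equation}\label{eq:main}
J(\pi)-J(\hat\pi)\lesssim C(\pi)\sqrt{\frac{rd_\phi+L}{N}}+\min\Big\{C(\pi)\sqrt{\frac{rd_x}{N}},\ \tau\sqrt{rL}\Big\}+(1+C(\pi))\,\varepsilon .
\end{equation}
\end{thm}

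The first two terms are at most $2C(\pi)\sqrt{(k+L)/N}$, and the contribution of $d_x$ is capped at $\tau\sqrt{rL}$. If $\sigma_r\ge c\tau\sqrt{d_x+d_\phi}$ and $\delta$ is fixed, then $\varepsilon\asymp\sqrt{rd_\phi}/(\lambda\sigma_rN)$. This is smaller than $S_\perp$ by a factor of order at least $d_x\sqrt{rd_\phi}$. Moreover, $S_\perp$ is multiplied by a further $\sqrt k$ in \eqref{eq:old}.

\begin{rmk}[The estimated tangent space]\label{rmk:compare}
The improvement does not come from changing the coefficient. The pilot estimate of \citet{lee2024} has rank $r$ and Frobenius error at most $e_0$, where $S_\perp\asymp\sigma_1e_0^2/\sigma_r^2$. Let $\tilde C$ be the coefficient \eqref{eq:coef} of $\pi^*$ at the tangent space $\tilde T$ of that pilot. Their $\hat C$ uses the empirical second moment in place of $H$, so $\tilde C\lesssim\gamma^{-1/2}\hat C$ with high probability by the matrix Chernoff bound.

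Write $G_{\pi^*}=G'+G''$ with $\|G'\|_{H^{-1}}=\tilde C$ and $G''\perp\tilde T$. Then $\|G''\|_F\le1+\tilde C$. The singular subspaces of the pilot and of $\Theta^*$ make angles with sine at most $e_0/\sigma_r$, so $\|U^\top G''\|_F$ and $\|G''V\|_F$ are at most $(1+\tilde C)e_0/\sigma_r$. Hence
\[
C^*\le\tilde C+\frac{2(1+\tilde C)e_0}{\sigma_r\sqrt\lambda}.
\]
Since $\tau\sqrt{k+L}\lesssim e_0$, replacing $C^*$ by $\tilde C$ in the leading terms costs only $O((1+\tilde C)S_\perp)$, which \eqref{eq:old} already contains.
\end{rmk}

We turn to lower bounds. Let $\mathcal P(C,\lambda,\sigma)$ be the class of instances that satisfy Assumptions \ref{as:bdd}--\ref{as:pd}, have $\sigma_r\ge\sigma$, and have some optimal policy with $C(\pi^*)\le C$. The number of actions is unrestricted. Define
\[
\Psi(C)=\min\Big\{C\sqrt{\tfrac{rd_\phi}N},\tau\sqrt{d_\phi}\Big\}+\min\Big\{C\sqrt{\tfrac{rd_x}N},\tau\sqrt r\Big\},\qquad
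\vartheta_\sigma=\frac{\tau\sqrt{d_\phi}}\sigma\Big(1+\frac{\tau\sqrt{d_x}}\sigma\Big).
\]

\begin{thm}[Lower Bound of Sub-optimality]\label{thm:lower}
Let $\min\{d_x,d_\phi\}\ge2r+2$, with $d_\phi$ larger than an absolute constant. Let $C\ge0$, $0\le\sigma\le1$, $\lambda\le1/(6D)$ and $N\ge D/\lambda$. For every algorithm there is an instance in $\mathcal P(C,\lambda,\sigma)$ on which, with probability at least $1/10$,
\[
\textup{\texttt{SubOpt}}(\hat\pi)\gtrsim\Psi(C)+\tau\min\{1,\vartheta_\sigma\}+\tau\sqrt r\min\{1,\tau\sqrt r/\sigma\}.
\]
\end{thm}

\begin{cor}[Minimax Rates]\label{cor}
Assume \eqref{eq:N} with $\delta=1/20$, and the conditions of Theorem~\ref{thm:lower}. Let $\mathfrak M$ be the infimum of the gaps that an algorithm can guarantee with probability $1-\delta$ throughout $\mathcal P(C,\lambda,\sigma)$.
\begin{enumerate}[label=(\roman*)]
\item If $C\ge1$ and $N\ge c(\lambda\sigma)^{-2}$, then $\mathfrak M\asymp\Psi(C)$.
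\item If $C=O(1)$ and $\sigma=0$, then $\sqrt{r/(\lambda N)}\lesssim\mathfrak M\lesssim\ell^{5/2}\sqrt{r/(\lambda N)}$.
\item If $C=O(1)$ and $r=O(1)$, then $\mathfrak M$ has order $C\sqrt{(d_x+d_\phi)/N}+\tau\min\{1,\vartheta_\sigma\}$. This holds up to constants when $\vartheta_\sigma\le c_1/3$, and up to a factor $O(\ell^{5/2})$ otherwise.
\end{enumerate}
SPP attains these upper bounds without knowing $C$ or $\sigma$.
\end{cor}

Thus the leading term $C\sqrt{k/N}$ has the right order when $C$ is bounded. When $C\asymp\lambda^{-1/2}$, it is too large by the factor $\sqrt{r(1+d_x/d_\phi)}$.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Future Directions}

Our characterization is incomplete in three respects. For growing rank and intermediate signal strength, the upper and lower bounds on the remainder can differ by a factor $\sqrt r$. For large $C$ and $N\ll(\lambda\sigma)^{-2}$, we have not shown that the factor $1+C$ is necessary. Finally, sample sizes below \eqref{eq:N} are not covered.

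\section{Implementation of Policy Optimization}

Suppose that $\rho$ has finite support and the action set is finite. Then $G_\pi$ is a linear function on a product of simplices. Maximizing \eqref{eq:Jhat} amounts to three convex programs, one for each choice in the minimum and the outer maximum. Maximizing \eqref{eq:score} is one convex program per round. All these programs have polynomial size. The remaining steps are logistic regressions and spectral decompositions.

\section{Technical Proofs}

\subsection{Properties of the Maximum Likelihood Estimates}

We use two standard inequalities. First, let $n$ independent $D\times D$ positive semidefinite matrices have mean $I_D$ and norm at most $R$. Their average lies between $I_D/2$ and $3I_D/2$ except with probability $2De^{-n/(12R)}$ \citep{tropp2012}. Second, by Bernstein's inequality, a sum of independent centered variables bounded by $M$, with total variance $\nu$, has $L_p$ norm $\lesssim\sqrt{p\nu}+pM$.

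\begin{lem}\label{lem:mle}
Let $u\ge1$. Let $Y$ be the MLE on a batch of size $n\ge cDu/\lambda$, and put $E=Y-\Theta^*$ and $\tau_n=(\lambda n)^{-1/2}$. There is an event $\calE$ of probability at least $1-e^{-u}$ on which $\|E\|_H\lesssim\sqrt{(D+u)/n}$ and the empirical Fisher information at $Y$ lies between $H/6$ and $5H$. For each $v\ge u$, each of the following statements fails on a subset of $\calE$ of probability at most $e^{-v}$.
\begin{enumerate}[label=(\alph*)]
\item For a fixed subspace $\calS$ and all $A\in\calS$, $|\ip AE|\lesssim\|A\|_{H^{-1}}\sqrt{(\dim\calS+v)/n}$.
\item For a fixed $P$ with $q$ orthonormal columns, $\|P^\top E\|\lesssim\tau_n\sqrt{q+d_\phi+v}$.
\item For fixed matrices $A_i$, $\sum_i\ip{A_i}E^2\lesssim(v/n)\sum_i\|A_i\|_{H^{-1}}^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\eta_t=\ip{Z_t}{\Theta^*}$, $w_t=\mu'(\eta_t)$ and $H_n=\frac1n\sum_tw_tZ_t\otimes Z_t$. The first inequality with $R=1/\lambda$ gives $H/2\preceq H_n\preceq3H/2$ except with probability $e^{-u}/3$. Condition on such a design, and let
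\[
\xi=H_n^{-1}\frac1n\sum_t(y_t-\mu(\eta_t))Z_t,\qquad \xi_t=\ip{Z_t}\xi,\qquad \nu_A=\|A\|_{H_n^{-1}}^2/n .
\]
We have $\nu_{Z_t}\le8\tau_n^2$ and $\sum_tw_t\nu_{Z_t}=D$. The sum $\ip A\xi$ has variance $\nu_A$, and its terms are bounded by $\tau_n\sqrt{8\nu_A}$. Therefore
\begin{equation}\label{eq:mom}
\|\ip A\xi\|_{L_p}\lesssim\sqrt{p\,\nu_A}\qquad\text{for }2\le p\le\tau_n^{-2}.
\end{equation}
Since $\tau_n^{-2}\ge cDu$, a $1/2$-net of the sphere gives $\|\xi\|_{H_n}\lesssim\sqrt{(D+u)/n}$ except with probability $e^{-u}/3$. In that case $\max_t|\xi_t|\le1/2$.

Let $\chi^2=\frac1n\sum_tw_t\xi_t^4$. For $p\asymp u$, Minkowski's inequality and \eqref{eq:mom} give
\[
\|\chi^2\|_{L_p}\lesssim\frac{p^2}n\sum_tw_t\nu_{Z_t}^2\lesssim\frac{u^2\tau_n^2D}{n}.
\]
So $\chi\le\sqrt{u/n}$ except with probability $e^{-u}/3$. Let $\calE$ be the intersection of the three events.

At $\Theta^*+\xi$, the average negative log-likelihood has gradient
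\[
\frac1n\sum_t\big(\mu(\eta_t+\xi_t)-\mu(\eta_t)-w_t\xi_t\big)Z_t .
\]
Since $|\mu''|\le\mu'$, each coefficient is at most $w_t\xi_t^2$ in absolute value. By Cauchy--Schwarz, the gradient has $H_n^{-1}$-norm at most $\chi$. Consider the $H_n$-ball of radius $R_0=6\sqrt{u/n}$ about $\Theta^*+\xi$. In this ball every logit is within $1$ of $\eta_t$, so the Hessian lies between $H_n/e$ and $eH_n$. The loss on the boundary thus exceeds the loss at the center by at least $R_0^2/(2e)-\chi R_0>0$. By convexity the MLE exists and $\|E-\xi\|_{H_n}\le R_0$. This proves the claims about $\calE$.

It follows that $\|\ip AE\mathbf 1_\calE\|_{L_p}\lesssim\sqrt{p/n}\,\|A\|_{H^{-1}}$ for all $p\ge2u$. For $p\le D+2u$ this comes from \eqref{eq:mom}, and for larger $p$ from the bound on $\|E\|_H$. Markov's inequality and a union bound over a net give (a). The same argument with $1/4$-nets of the left and right unit spheres gives (b). Minkowski's and Markov's inequalities with $p=2v$ give (c).
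\end{proof}

Below, $E_i=Y_i-\Theta^*$. For the four large batches we apply Lemma~\ref{lem:mle} with $u=v\asymp L$.

\subsection{Proof of Lemma \ref{lem:sub}}

Let $P$ be an orthonormal basis of the column space of $(I_{d_x}-UU^\top)E_0$. It has at most $d_\phi$ columns and is independent of $E_1$. By Lemma~\ref{lem:mle}(b), with probability at least $1-\delta/4$,
\[
\|U^\top E_0\|,\ \|U^\top E_1\|,\ \|P^\top E_1\|\le b,\qquad\|E_0\|\le b'.
\]
Decompose $Y_0^\top Y_1=M+R$, where $M=Y_0^\top UU^\top Y_1$ and $R=E_0^\top(I_{d_x}-UU^\top)E_1$. Then $\|R\|\le bb'$.

Put $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$. Since $Y_i^\top U=V\Sigma+E_i^\top U$, the $r$-th singular value of $M$ is at least $(\sigma_r-b)_+^2$. If $\sigma_r>0$, then $M=\tilde V_0\Sigma^2\tilde V_1^\top$, where $\tilde V_i=V+E_i^\top U\Sigma^{-1}$ is within $b/\sigma_r$ of $V$. So that singular value is at most $(\sigma_r+b)^2$, and this extends to $\sigma_r=0$ by continuity. Weyl's inequality now gives
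\[
|\hat\sigma-\sigma_r|\le b+\sqrt{bb'}\le2\sqrt{bb'}.
\]
Note also that $b/\sigma_r+bb'/\sigma_r^2\le c_0^2(\vartheta+\vartheta^2)$. In the weak case $\sigma_r\le12\sqrt{bb'}$, so $\vartheta$ exceeds an absolute constant.

In the strong case $0.8\hat\sigma\le\sigma_r\le1.2\hat\sigma$ and $\hat\vartheta\le0.22$. Hence $\hat\vartheta\lesssim\min\{1,\vartheta\}$. Let $\tilde P$ project onto the column space of $\tilde V_1$, which is the row space of $M$. Then $\|(I_{d_\phi}-\tilde P)V\|\le b/\sigma_r$. Each column of $\hat V$ equals $(M+R)^\top$ times a left singular vector, divided by a singular value that is at least $\hat\sigma^2$. Hence $\|(I_{d_\phi}-\tilde P)\hat V\|\le bb'/\hat\sigma^2$. The largest angle between $V$ and $\hat V$ therefore has sine at most $1.25\,b/\hat\sigma+bb'/\hat\sigma^2\le0.135$, and its tangent is at most $\hat\vartheta$. \qed

\subsection{Proof of Lemma \ref{lem:probe}}

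By \eqref{eq:update}, the operators $Q_j$ increase with $j$, and $\tr Q_j=\tr\Omega\cdot\tr K_j\le2m$. The elements selected at level $i$, over all rounds, are orthonormal. Each has squared $Q_m$-norm above $2m\cdot2^{-i}$, so there are fewer than $2^i$ of them. Hence $\dim\calS_i\le2^{i+1}$ for every $i\le I+1$, whatever values are stored.

Fix $i$ and condition on all batches other than that of $Y^{(i)}$. Apply Lemma~\ref{lem:mle} to $E=Y^{(i)}-\Theta^*$ with $u\asymp\ell$, as \eqref{eq:N} permits. The algorithm reads this batch only through at most $2^{i+1}$ rounded values, and the earlier values determine the next basis element $W$. On $\calE$, each value is a multiple of $\tau'$ within $c\tau'\sqrt{D+\ell}$ of $\ip W{\Theta^*}$. So on $\calE$ the final $\calS_i$ belongs to a fixed list of at most $e^{c2^i\ell}$ subspaces.

Apply Lemma~\ref{lem:mle}(a) to every subspace in the list with $v\asymp2^i\ell$, and take a union bound over the list and over $i$. Earlier versions of $\calS_i$ lie in the final one. Thus, with probability at least $1-\delta/4$, in every round and for every $i$,
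\[
\|\theta_i-P_i\Theta^*\|_F\le\|P_i(Y^{(i)}-\Theta^*)\|_F+\tau'\sqrt{\dim\calS_i}\lesssim\tau'\sqrt{2^i\ell}.
\]

After the updates in round $j$, every $\Delta\perp\calS_{i-1}$ satisfies $\|\Delta\|_{Q_j}^2\le4m\,2^{-i}\|\Delta\|_F^2$. For $i=1$ this follows from the trace bound. Since $\hat\Theta_j-\Theta^*=\sum_i(P_i-P_{i-1})(\theta_i-P_i\Theta^*)$, we get
\[
\|(\hat\Theta_j-\Theta^*)K_j^{1/2}\|_\Omega=\|\hat\Theta_j-\Theta^*\|_{Q_j}\lesssim(I+1)\,\tau'\sqrt{m\ell}\lesssim\tau\sqrt r\,\ell^{5/2}.
\]
The last step uses $I+1\lesssim\ell$, $\tau'\lesssim\tau\sqrt\ell$ and $m\lesssim r\ell$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We work on the events of Lemmas~\ref{lem:sub} and \ref{lem:probe}. We also use a bounded number of events from Lemma~\ref{lem:mle}, with total failure probability at most $\delta/2$. The first of these are
\begin{equation}\label{eq:basic}
H/6\preceq\hat H\preceq5H,\qquad\|E_3\|_{\hat H}\le\beta(D),\qquad\|E_3\|_\Omega\le a'.
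\end{equation}
The second is part (a) for the whole space. The third is part (c) for the matrices $\Omega^{1/2}e_ie_j^\top$, using $\tr\Omega\le1$.

\paragraph{Step 1: a split of the comparator.}
Assumption~\ref{as:bdd} gives $|\ip{G_\pi}\Delta|\le\bbE_\rho\|\Delta^\top x\|$ and $\frac14\ip{Z_t}\Delta^2\le\|\Delta^\top x_t\|^2$. Since $\mu'\le1/4$, it follows that $\Omega$ is invertible and that, for all $\pi$ and $\Delta$,
\begin{equation}\label{eq:weighted}
\|G_\pi\|_{\Omega^{-1}}\le\sqrt2,\qquad\|\Delta\|_{\hat H}\le\sqrt2\,\|\Delta\|_\Omega .
\end{equation}
In particular, $|J(\pi)-\ip{G_\pi}{Y_3}|\le2a'$ for all $\pi$. By duality, $\|G\|_{\Omega^{-1}}\le\sqrt2\|G\|_{\hat H^{-1}}$. The minimizer in \eqref{eq:coef} therefore gives every $\pi$ a split with
\begin{equation}\label{eq:split}
G''\perp T,\qquad\|G'\|_{\hat H^{-1}}\le\sqrt6\,C(\pi),\qquad\|G''\|_{\Omega^{-1}}\le4(1+C(\pi)).
\end{equation}

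\paragraph{Step 2: the strong case.}
Conditionally on the earlier batches, Lemma~\ref{lem:mle} gives
\[
\|E_2\hat V\|_\Omega\le a,\quad\|\Pi_1E_3\|_\Omega\le a,\quad\|\Pi E_3\|_{\hat H}\le\beta(k),\quad\|(\Pi-\Pi_1)E_3\|_{\hat H}\le\beta(rd_\phi).
\]
The first bound is part (c) for the matrices $A_{ij}=\Omega^{1/2}e_i(\hat Ve_j)^\top$, whose squared Frobenius norms sum to at most $r$. The second is part (c) for $\Pi_1^\top A_{ij}$, because the adjoint $\Pi_1^\top$ contracts the $\hat H^{-1}$-norm. The last two are part (a) for the ranges of $\hat H\Pi$ and $\hat H(\Pi-\Pi_1)$, whose dimensions are at most $k$ and $rd_\phi$.

Let $F=V(\hat V^\top V)^{-1}-\hat V$. Its norm is the tangent in Lemma~\ref{lem:sub}, so $\|F\|\le\hat\vartheta$. We have the identity
\begin{equation}\label{eq:factor}
\Theta^*=\Theta^*\hat V(\hat V+F)^\top=(\hat A-E_2\hat V)(\hat V+F)^\top .
\end{equation}
Bounding the four terms of this product separately gives, for every $G$,
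\begin{equation}\label{eq:pen}
|\ip G{\Theta^*}|\le p(G)-a\|G\hat V\|_{\Omega^{-1}}.
\end{equation}
Three of the four terms lie in $\hat T$. Hence, by \eqref{eq:weighted},
\[
\|\Theta^*-\Pi\Theta^*\|_{\hat H}\le\|E_2\hat VF^\top\|_{\hat H}\le2a\hat\vartheta .
\]

Now take any split of any policy, and put $g=\|G'\|_{\hat H^{-1}}$. Clearly $|\ip{G'}{\Pi E_3}|\le\beta(k)g$. Since $\Pi_1E_3=(\Pi_1E_3)\hat V\hat V^\top$, we also have
\[
|\ip{G'}{\Pi E_3}|\le\beta(rd_\phi)g+|\ip{G_\pi-G''}{\Pi_1E_3}|\le\beta(rd_\phi)g+2a+a\|G''\hat V\|_{\Omega^{-1}}.
\]
Combine these bounds with \eqref{eq:pen} and $\hat\Theta-\Theta^*=\Pi E_3-(\Theta^*-\Pi\Theta^*)$. The result is
\[
|J(\pi)-\ip{G'}{\hat\Theta}|\le w(G',G'').
\]
Thus $\hat J\le J$. For every $\pi$ and each of its splits,
\[
J(\pi)-J(\hat\pi)\le J(\pi)-\hat J(\pi)\le\min\{2w(G',G''),\,4a'\}.
\]

Choose the split \eqref{eq:split}. In the strong case $\sigma_r>0$, so $U^\top G''=0$ and $G''V=0$. Therefore $\hat A^\top G''=(E_2\hat V)^\top G''$ and $G''\hat V=G''(I_{d_\phi}-VV^\top)\hat V$. These give
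\[
\|\hat A^\top G''\|_*\le a\|G''\|_{\Omega^{-1}},\quad\|G''\hat V\|_{\Omega^{-1}}\le\hat\vartheta\|G''\|_{\Omega^{-1}},\quad\ip{G''}{\hat A\hat V^\top}=\ip{G''\hat V}{E_2\hat V}.
\]
Consequently $p(G'')\le5a\hat\vartheta\|G''\|_{\Omega^{-1}}\le20a\hat\vartheta(1+C(\pi))$. Lemma~\ref{lem:sub} gives $a\hat\vartheta\lesssim\varepsilon$, and $\beta(k)\le\beta(rd_\phi)+c_0\sqrt{rd_x/N}$. Both claims of the theorem follow in this case.

\paragraph{Step 3: a good round in the weak case.}
Put $\Lambda_j=V^\top K_jV$. We claim that some $j\le m$ satisfies
\begin{equation}\label{eq:good}
\tr\big(\Lambda_j^{-1}(\Lambda_{j+1}-\Lambda_j)\big)\le1 .
\end{equation}
Otherwise $\det\Lambda_{j+1}>2\det\Lambda_j$ in every round, since $\det(I_r+M)\ge1+\tr M$ for $M\succeq0$. Now $\Lambda_1=I_r/d_\phi$ and $\tr\Lambda_{m+1}\le2m+1$. With $m_0=m/r$, the arithmetic-geometric mean inequality would give $2^{m_0}<d_\phi(2m_0+1)$. This is false, because $2^{m_0/2}\ge d_\phi$ and $2^{m_0/2}\ge2m_0+1$.

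Fix a round that satisfies \eqref{eq:good}, and abbreviate $K=K_j$ and $\Lambda=\Lambda_j$. The matrix $O=K^{1/2}V\Lambda^{-1/2}$ has orthonormal columns. Since $\Theta^*=\Theta^*VV^\top$, we have $\Theta^*=\Theta^*K^{1/2}O\Lambda^{-1/2}V^\top$. Therefore
\begin{equation}\label{eq:trace}
\ip{G_j''}{\Theta^*}=\tr\big(\Lambda^{-1/2}V^\top\,(G_j''^\top\Theta^*K^{1/2})\,O\big).
\end{equation}
Whenever $[P^\top P]\preceq K_{j+1}-K_j$, inequality \eqref{eq:good} implies, for every $R$,
\begin{equation}\label{eq:cs}
|\tr(\Lambda^{-1/2}V^\top P^\top R\,O)|\le\|PV\Lambda^{-1/2}\|_F\|R\|_F\le\|P\|_F\|R\|_F .
\end{equation}
The middle factor in \eqref{eq:trace} is
\[
G_j''^\top\Theta^*K^{1/2}=X_j-(\Omega^{-1/2}G_j'')^\top\,\Omega^{1/2}(\hat\Theta_j-\Theta^*)K^{1/2}.
\]
By its singular value decomposition, $X_j=P^\top R$ with $P^\top P=(X_jX_j^\top)^{1/2}$ and $\|P\|_F\|R\|_F=\|X_j\|_*$. The update \eqref{eq:update} makes \eqref{eq:cs} applicable to both terms. With Lemma~\ref{lem:probe}, we obtain
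\[
|\ip{G_j''}{\Theta^*}|\le\|X_j\|_*+\alpha\|G_j''\|_{\Omega^{-1}}.
\]
Together with \eqref{eq:basic}, this shows that $J(\pi_j)\ge f_j(G_j',G_j'')$.

\paragraph{Step 4: conclusion in the weak case.}
Take any $\pi$, with the split \eqref{eq:split}. Since $G''^\top\Theta^*=0$, we have $J(\pi)=\ip{G'}{\Theta^*}$ and $\|G''^\top\hat\Theta_jK^{1/2}\|_*\le\alpha\|G''\|_{\Omega^{-1}}$. As $(G_j',G_j'')$ maximizes $f_j$,
\[
J(\pi_j)\ge f_j(G',G'')\ge J(\pi)-2\sqrt6\,\beta(D)C(\pi)-8\alpha(1+C(\pi)).
\]
Moreover $\beta(D)\lesssim\alpha$, because $D\le1/\lambda$. Step 1 also gives $\texttt{SubOpt}(\pi_0)\le4a'$.

The candidates do not depend on $Y_2$. By Lemma~\ref{lem:mle}(a) and a union bound, $Y_2$ estimates all their values to within $c\tau\sqrt{L+\log(m+1)}\lesssim\min\{\alpha,a'\}$. The final selection loses at most twice this amount. By Lemma~\ref{lem:sub}, $\vartheta>c_1$ in the weak case, so $\alpha\asymp\varepsilon$. Both claims follow. \qed

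\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to prove the bound for each term separately. We use Pinsker's inequality, Assouad's lemma, Fano's inequality and the Varshamov--Gilbert bound; see \citet[Chapter 2]{tsybakov2009}. Every evaluation context below has its own query, so the constructions apply to both problems. Action lists of unequal length are padded by repetition.

\paragraph{The design.}
Let $Z_t=\kappa e_ie_j^\top$ with $(i,j)$ uniform and $\kappa=\sqrt{6\lambda D}\le1$. All parameters below have entries in $[-1,1]$. Since $\mu'(1)>1/6$, Assumption~\ref{as:pd} holds. Two Bernoulli laws whose logits differ by $u$ have divergence at most $u^2/8$. The laws of the data therefore satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(\bbP_\Theta,\bbP_{\Theta'})\le\|\Theta-\Theta'\|_F^2/\tau^2 .
\end{equation}
Suppose that parameters are indexed by a uniform sign matrix $S$, and that flipping one sign moves the parameter by at most $\tau/2$ in Frobenius norm. Neighboring laws are then within total variation $1/\sqrt8$. By Assouad's lemma, any estimate of $S$ errs on an expected fraction at least $0.32$ of the signs. Hence the fraction is at least $0.15$ with probability at least $0.2$. For a randomized policy, the fraction is averaged over its action choices.

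\paragraph{The term $\Psi(C)$.}
Put $d'=d_\phi-r$. Let the first $r$ rows of $\Theta$ be $(\sigma I_r,\ \tau S/4)$, with $S\in\{\pm1\}^{r\times d'}$, and let the other rows vanish. Then the rank is at most $r$ and $\sigma_r\ge\sigma$. The context is uniform on $e_1,\dots,e_r$. The features are $\eta\,(0,s)/\sqrt{d'}$ for $s\in\{\pm1\}^{d'}$, where $\eta=\min\{1,C\sqrt{\lambda r}\}$. Every policy has $C(\pi)\le\|G_\pi\|_F/\sqrt\lambda\le C$. A policy guesses $S$ row by row, and its gap is $\eta\tau\sqrt{d'}/2$ times the fraction of errors. This gives the first half of $\Psi(C)$.

For the second half, transpose the pattern of $\Theta$, with $S\in\{\pm1\}^{(d_x-r)\times r}$. The context is uniform on $e_{r+1},\dots,e_{d_x}$. The features are $\eta\,(s,0)/\sqrt r$ for $s\in\{\pm1\}^r$, where $\eta=\min\{1,C\sqrt{\lambda(d_x-r)}\}$. Again $C(\pi)\le C$, and the gap is $\eta\tau\sqrt r/2$ times the fraction of errors.

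\paragraph{The term $\tau\sqrt r\min\{1,\tau\sqrt r/\sigma\}$.}
Let $\sigma'=\max\{\sigma,\tau\sqrt r\}\le1$ and $t=\tau/(c\sigma')$, with $c\ge14$. Let $S$ be uniform on $\{\pm t\}^{r\times r}$. Since $\bbE\|S\|\lesssim t\sqrt r\le1/c$, we have $\|S\|\le1$ with probability at least $0.99$ when $c$ is large. Padding with zeros, set
\[
\Theta=\sigma'\begin{pmatrix}I_r&S^\top\\S&SS^\top\end{pmatrix},\qquad M_S=\begin{pmatrix}-S^\top S&S^\top\\S&-I_r\end{pmatrix}.
\]
Then $\Theta$ has rank $r$, $\sigma_r\ge\sigma'$, and $M_S\perp T$. Flipping one sign moves $\Theta$ by at most $7\sigma't\le\tau/2$.

The context is uniform on $e_1,\dots,e_{2r}$. At $e_j$, the features are one half of the $j$-th row of $M_{S'}$, for $S'\in\{\pm t\}^{r\times r}$ with $\|S'\|\le1$. They have norm at most one. For $j\le r$, direct multiplication gives the rewards
\[
-\tfrac{\sigma'}4\|(S-S')e_j\|^2\ \text{ at }e_j,\qquad-\tfrac{\sigma'}4\|(S-S')^\top e_j\|^2\ \text{ at }e_{r+j}.
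\]
If $\|S\|\le1$, choosing $S'=S$ everywhere is optimal. It gives $G_{\pi^*}=M_S/(4r)$, so $C^*=0$. The choices at $e_1,\dots,e_r$ form an estimate of $S$, and the gap is at least $\sigma't^2r/2$ times its fraction of errors. With probability at least $0.19$, we have both $\|S\|\le1$ and a gap $\gtrsim\tau^2r/\sigma'$. So some such $S$ gives the claim.

\paragraph{The term $\tau\min\{1,\vartheta_\sigma\}$: construction.}
Choose $u_1,\dots,u_M\in\{\pm1/\sqrt{d'}\}^{d'}$ with pairwise inner products at most $1/2$ and $\log M\gtrsim d_\phi$. Attach labels $z_1,\dots,z_M\in\{\pm1\}$, which the learner knows. Reserve $r-1$ rows and columns of $\Theta$ for a block $\sigma I_{r-1}$ that no policy uses. Let $e_{+},e_{-}$ be two of the remaining coordinate vectors in $\bbR^{d_x}$. Let $\omega$ be a vector of norm $\sigma$ supported on the other $d''=d_x-r-1$ coordinates. Under hypothesis $i$, the remaining block of $\Theta$ is
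\[
(h\,e_{z_i}+\omega)\,(1,\zeta u_i)^\top,\qquad h=\tau/100,
\]
where $\zeta\in(0,1]$ is chosen below. The rank is at most $r$, and $\sigma_r\ge\sigma$.

There are three equally likely contexts. All contexts and features in this list are to be multiplied by $1/2$.
\begin{itemize}
\item The context $e_+-e_-$ has the two features $\pm(\zeta/4,0)$.
\item For $z=\pm1$, the context $e_z$ has the feature $(-\zeta/4,0)$, and the features $(-3\zeta/4,u_j)$ for all $j$ with $z_j=-z$.
\end{itemize}
Under hypothesis $i$, the sign $z_i$ is optimal at the first context, and the other sign costs an amount of order $h\zeta$. At $e_{z_i}$ the feature $(-\zeta/4,0)$ is optimal, because $\ip{u_i}{u_j}-3/4\le-1/4$ for $j\ne i$. At $e_{-z_i}$ all rewards vanish, so $(-3\zeta/4,u_i)$ is optimal. These choices give
\[
G_{\pi^*}=\tfrac1{12}\,e_{-z_i}(-\zeta,u_i)^\top\perp T,
\]
so $C^*=0$. It remains to show that $z_i$ is hard to guess.

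\paragraph{The term $\tau\min\{1,\vartheta_\sigma\}$: testing.}
By \eqref{eq:kl}, setting $h=0$ changes the law of the data by at most $0.01$ in total variation. After this change the law does not depend on the labels. Let $i$ be uniform, with posterior $(q_j)$. Suppose that the mutual information $\mathcal I$ between $i$ and the data is at most $\frac18\log M$. For large $d_\phi$, Fano's inequality gives $\bbE\max_jq_j\le1/4$. Averaged over independent uniform labels, the best probability of guessing $z_i$ is
\[
\tfrac12+\tfrac12\,\bbE\Big|\sum_jq_jz_j\Big|\le\tfrac12+\tfrac12\Big(\bbE\sum_jq_j^2\Big)^{1/2}\le\tfrac34 .
\]
Fix a labelling for which this bound holds, and restore $h$. The policy puts expected mass at least $0.24$ on the wrong sign. It therefore puts mass at least $0.12$ there with probability above $1/10$, and then its gap is $\gtrsim\tau\zeta$.

We bound $\mathcal I$ by the largest divergence from the law with $\zeta=0$, for two choices of $\omega$. If $\omega$ is fixed, \eqref{eq:kl} gives $\mathcal I\le\sigma^2\zeta^2/\tau^2$. This permits $\zeta\asymp\min\{1,\tau\sqrt{d_\phi}/\sigma\}$.

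Alternatively, let $\omega$ have independent entries $\pm\omega_0$, where $\omega_0=\sigma/\sqrt{d''}$. Given $i$ and the design, the data in different rows are independent. Consider one row, with hidden sign $s$. Suppose it has $n_1$ observations in the first column of the block and $n_2$ in the other $d'$ columns. Let $\bar s$ be the posterior mean of $s$ given the first $n_1$ observations. These carry information at most $n_1\kappa^2\omega_0^2/8$ about $s$, so Pinsker's inequality gives $\bbE\bar s^2\le n_1\kappa^2\omega_0^2/4$ given the design.

Code each of the other labels as $\pm1$, and multiply it by the sign of the matching entry of $u_i$. Given $s$, the results are independent with mean $s\epsilon$, where $\epsilon=\tanh(\kappa\omega_0\zeta/(2\sqrt{d'}))$. When $\zeta=0$ they are fair signs. Put $y=n_2\epsilon^2$. Bounding the divergence by the logarithm of the second moment of the likelihood ratio, the conditional divergence is at most
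\[
\log\Big(\tfrac{1+\bar s^2}2(1+\epsilon^2)^{n_2}+\tfrac{1-\bar s^2}2(1-\epsilon^2)^{n_2}\Big)\le\log(\cosh y+\bar s^2\sinh y)\le\frac{y^2}2+\bar s^2y .
\]
The counts are multinomial, with $\bbE n_1=N/D$ and $\bbE n_2=Nd'/D\ge1$. Hence $\bbE n_1n_2\le\bbE n_1\bbE n_2$ and $\bbE n_2^2\le2(\bbE n_2)^2$. Using $N\kappa^2/D=6/\tau^2$ and summing over rows, we get
\[
\mathcal I\le\frac{5d''\omega_0^4\zeta^2}{\tau^4}=\frac{5\sigma^4\zeta^2}{d''\tau^4}.
\]
This permits $\zeta\asymp\min\{1,\tau^2\sqrt{d_xd_\phi}/\sigma^2\}$. The larger of the two choices is $\gtrsim\min\{1,\vartheta_\sigma\}$. \qed

\subsection{Proof of Corollary \ref{cor}}

For (i), the sample size condition gives $\tau/\sigma\le\sqrt{\lambda/c}$. Since $\lambda\le1/D$, we get $\vartheta\lesssim\sqrt{\lambda d_\phi/c}$, which is at most $c_1$ for large $c$. Thus $(1+C)\varepsilon\lesssim C\sqrt{rd_\phi/N}$, and the smaller of the two bounds in Theorem~\ref{thm:upper} is $\lesssim\Psi(C)$.

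For (ii) and (iii), $C=O(1)$ and $\lambda\le1/D$ give $\Psi(C)\asymp C\sqrt{k/N}\lesssim\tau\sqrt r$. Also $\vartheta\le3\vartheta_\sigma$ throughout the class, because $L<4$. The upper bounds now follow from the definition of $\varepsilon$. All the lower bounds follow from Theorem~\ref{thm:lower}. \qed

\end{document}
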